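# The Exact Sample Complexity of Spectral Initialization for Compressive Phase Retrieval with Sparse and Generative Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral initialization for compressive phase retrieval maximizes a data-dependent quadratic form over the set of admissible signals. For an $L$-Lipschitz generative model with $k$-dimensional inputs of norm at most $r$, Liu, Ghosh and Scarlett showed that roughly $O(k\log(Lr))$ Gaussian measurements give constant accuracy. Later work obtained angular error $\theta$ from roughly $k\log(Lr)/\theta^2$ measurements. We determine the sample complexity, including its leading constant: as $Lr\to\infty$, it is $(1+o(1))k\log(Lr)/I(\theta)$ for an explicit function $I$. The result covers real and complex signals and any known noise channel. An explicit preprocessing function attains the bound, and no matrix computed from the data alone improves on it. For real noiseless measurements, $I(\theta)\sim\Gamma(1/4)^2\theta/(6\pi)$, so the correct dependence on the accuracy is $1/\theta$. We also attain this dependence, up to a logarithm, uniformly over all signals. For $s$-sparse signals with entries of equal magnitude, we prove an all-or-nothing transition, located at approximately $1.574\,s\log(n/s)$ measurements in the real noiseless case.

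## 1 Introduction

This paper studies the first step of phase retrieval. A signal $x\in\mathbb F^n$, with $\mathbb F\in\{\mathbb R,\mathbb C\}$, is observed through

$$y_i=|a_i^*x|+\eta_i,\qquad i=1,\dots,m, \tag{1}$$

where the $a_i$ are independent standard Gaussian vectors and $\eta$ is noise. Non-convex recovery methods usually need a starting point close to $x$. When the direction $\bar x=x/\|x\|_2$ is known to lie in a set $K$, such as the sparse unit vectors or the normalized range of a generative model [2], Liu, Ghosh and Scarlett [1] proposed

$$\hat x\in\arg\max_{w\in K}\ w^*Vw. \tag{2}$$

The matrix is built from a preprocessing function $T$:

$$V=\frac1m\sum_{i=1}^mT(y_i)\,a_ia_i^*. \tag{3}$$

Their main guarantee [1, Theorem 2] uses a truncation of $T(y)=y$. It gives a small constant error when $m=\Omega(k\log(Lnr))$, for real signals and noise that is small in both $\ell_2$ and $\ell_\infty$. We determine how many measurements (2) needs to reach a prescribed accuracy, and which matrix attains this number.

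### 1.1 Related Work

The closest results concern (i) unconstrained spectral methods, (ii) generative priors, and (iii) sparse priors.

**Unconstrained spectral methods:** When $K$ is the whole sphere and $m/n$ is fixed, Lu and Li [7] computed the limiting error. Mondelli and Montanari [8] found the weak recovery threshold, and Luo, Alghamdi and Lu [9] found the optimal preprocessing. The formula in [9] already exhibits an error of order $n/m$ for real noiseless measurements. These analyses use random matrix theory and do not apply to a non-convex constraint with $m\ll n$. The idea of using only the smallest measurements is due to Chen, Fannjiang and Liu [10]; see also [11].

**Generative priors:** Liu et al. [3] proved an error bound of order $\sqrt{k\log(Lnr)/m}$ for (2), for a fixed signal. To our knowledge this is the best available rate for this estimator. Their accompanying lower bound concerns a general eigenvalue model, and does not apply to noiseless phase retrieval. Guarantees for unknown link functions appear in [4] and, for general constraint sets, in [5]. None of these works identifies the leading constant or the optimal preprocessing. Networks with random weights permit a different approach, based on the optimization landscape [6].

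**Sparse priors:** For $s$-sparse signals, [1, Theorem 3] gives constant error from $O(s\log n)$ measurements. Xu and Eldar [12] recently optimized the preprocessing for diagonal screening, an efficient method whose guarantee is quadratic in $s$. Chen and Yuan [13] obtained a uniform rate of order $s/m$, up to logarithms, for one-bit phase retrieval by Hamming distance minimization. Their tessellation viewpoint underlies our Theorem 3. All-or-nothing transitions are known for sparse regression [14] and for sparse spiked matrices and tensors [15, 16].

### 1.2 Contributions

- We show that $(1+\epsilon)k\log(Lr)/I(\theta)+O(k)$ measurements suffice for angular error $\theta$ (Theorem 1). This strengthens [1, Theorems 2 and 3]. It also covers complex signals, known noise channels at any signal-to-noise ratio, and adversarial noise that is small only in $\ell_1$.
- We prove a matching lower bound for every matrix $V$ computed from the data, whether or not it has the form (3). We also show that any fixed bounded preprocessing needs order $k\log(Lr)/\theta^2$ measurements (Theorem 2).
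- For real signals, we improve the rate from roughly $\sqrt{k\log(Lr)/m}$ to roughly $k\log(Lr)/m$, simultaneously for all signals (Theorem 3).
- For sparse priors, we locate the exact weak recovery threshold of (2)–(3). For flat signals, the correlation jumps from zero to one at this threshold (Theorem 4).

As in [1], the results concern global solutions of (2), which may be hard to compute.

### 1.3 Notation

Let $\beta=1$ for $\mathbb R$ and $\beta=2$ for $\mathbb C$. A standard normal variable in $\mathbb F$ has density proportional to $e^{-\beta|z|^2/2}$. The matrix $A$ has rows $a_i^*$. For unit vectors, $\angle(w,w')=\arccos|w^*w'|$. We write $N(K,\delta)$ for the smallest size of a $\delta$-net of $K$ contained in $K$, and $\gamma$ for Euler's constant. Logarithms are natural. The convex function

$$\operatorname{kl}(v)=\tfrac\beta2(v-1-\log v)$$

is the relative entropy of a centered normal law of variance $v$ with respect to the standard one. Constants $C,c>0$ may change between occurrences.

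## 2 Spectral Initializations with Generative Priors

A set $K$ of unit vectors has *size $(H,k)$*, where $H\ge0$ and $k\ge1$, if

$$\log N(K,\delta)\le H+k\log(3/\delta)\qquad\text{for all }\delta\in(0,1]. \tag{4}$$

Following [1], a generative model $G$ on the radius-$r$ ball of $\mathbb R^k$ defines the prior

$$K=\{G(z)/\|G(z)\|_2:\ \|G(z)\|_2>R_{\min}\}.$$

We call this an *$(L,r,k)$-generative prior* if $G/R_{\min}$ is $L$-Lipschitz, so our $L$ is the $\tilde L$ of [1]. When $Lr\ge1$, the volume bound for the ball shows that $K$ has size $(k\log(Lr),k)$.

Put $g_i=a_i^*\bar x$. We allow any observation channel

$$y_i\sim P(\,\cdot\mid |g_i|\,),\qquad\text{independently given }A. \tag{5}$$

The noiseless channel is $y_i=|g_i|$. Our results depend on the channel through

$$v(y)=\mathbb E\big[|g|^2\mid y\big],$$

where $(g,y)$ is one sample. We assume that $v(y)$ is not almost surely $1$. This holds for (1) with i.i.d. noise of any distribution, independent of $A$. Indeed, $\mathbb E[\arctan y\mid g]$ is then strictly increasing in $|g|$, and hence positively correlated with $|g|^2$.

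For $\theta\in(0,\pi/2]$, $t<1$ and $v>0$, define

$$\ell_\theta(t,v)=\frac\beta2\left[\log(1-t)+vt-\cot^2\theta\,\frac{vt^2}{1-t}\right]. \tag{6}$$

This function is strictly concave in $t$, with maximizer

$$t_\theta(v)=1-\frac{\sin^2\theta}{2v}-\sqrt{\cos^2\theta+\frac{\sin^4\theta}{4v^2}}. \tag{7}$$

The exponent governing the sample complexity is

$$I(\theta)=\mathbb E\Big[\max_{t<1}\ell_\theta(t,v(y))\Big],\qquad I_*=I(\pi/2). \tag{8}$$

Our preprocessing is a clipped version of (7):

$$T_{\theta,M}(y)=t_\theta\big(\min\{M,\max\{1/M,v(y)\}\}\big). \tag{9}$$

At $\theta=\pi/2$, (7) is the function $1-1/v$ of [9]. For smaller $\theta$ it depends on the target accuracy.

**Lemma 1.** *The function $I$ is positive and nondecreasing, and $I(\theta)\uparrow I_*=-\frac\beta2\mathbb E\log v(y)<1$ as $\theta\uparrow\pi/2$. For the noiseless channel, $I_*=(\gamma+\log2)/2$ over $\mathbb R$ and $I_*=\gamma$ over $\mathbb C$. For the real noiseless channel,*

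$$\lim_{\theta\to0}\frac{I(\theta)}\theta=\frac{\Gamma(1/4)^2}{6\pi}\approx0.697.$$

The proof is in Appendix F. Our main guarantee, proved in Appendix B, is the following.

**Theorem 1.** *Fix a channel, $\theta\in(0,\pi/2]$ and $\epsilon\in(0,1)$. There are $M,C,c>0$, depending only on these, for which the following holds. Let $K$ have size $(H,k)$, let $\bar x\in K$, and suppose that*

$$m\ge(1+\epsilon)\frac{H}{I(\theta)}+Ck. \tag{10}$$

*(a) Let $V$ be given by (3) with $T=T_{\theta,M}$. With probability at least $1-Ce^{-cm}$, every $\hat x\in K$ with $\hat x^*V\hat x\ge\bar x^*V\bar x-c$ satisfies $\angle(\hat x,\bar x)<\theta$. This includes every solution of (2).*

*(b) Define $I$ and $T$ from the noiseless channel, with $v(y)=y^2$. Let the data follow (1), with unknown $\|x\|_2$ and any noise, possibly depending on $A$, such that $\|\eta\|_1\le cm\|x\|_2$. Set $\lambda=\sum_iy_i/(m\,\mathbb E|g|)$ and use the weights $T(y_i/\lambda)$ in (3). With the same probability, the conclusion of (a) holds and*

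$$\min_{|\omega|=1}\|\lambda\hat x-\omega x\|_2<\theta\|x\|_2.$$

For generative priors $H=k\log(Lr)$, so the term $Ck$ is of lower order as $Lr\to\infty$. The next theorem, proved in Appendix C, shows that the leading term cannot be reduced. We say that (2) *fails* if it has a solution at angle at least $\theta$ from $\bar x$.

**Theorem 2.** *Fix a channel, $\theta\in(0,\pi/2]$ and $\epsilon\in(0,1)$, and suppose that*

$$C\le m\le(1-\epsilon)\frac{k\log(Lr/4)}{I(\theta)}. \tag{11}$$

*The constants $C,c$ depend only on the channel, $\theta$, $\epsilon$ and, in (a) and (c), on $T$.*

*(a) Let $V$ be given by (3) with a bounded $T$, and let $n\ge Cm$. There are an $(L,r,k)$-generative prior $K$ and $\bar x\in K$ for which (2) fails with probability at least $1-\epsilon$.*

*(b) Let $V=V(A,y)$ be any measurable Hermitian matrix function, and let $n\ge Cm^2$. There are an $(L,r,k)$-generative prior $K$ and $\bar x\in K$ for which (2) fails with probability at least $c$.*

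*(c) For each channel and bounded $T$, there is $C_T$ such that, for all sufficiently small $\theta$, part (a) remains true with $C_T\theta^2$ in place of $I(\theta)$ in (11).*

Thus the number of measurements needed to guarantee error below $\theta$ with high probability, over all generative priors, is $(1+o(1))k\log(Lr)/I(\theta)$. For real noiseless data and small $\theta$, this is approximately $1.434\,k\log(Lr)/\theta$.

**Remark 1.** Part (c) applies to the truncation of [1] with known signal norm, which is the matrix used in [3]. A sharper analysis of that matrix therefore cannot give the dependence $1/\theta$.

**Remark 2.** In part (b), the rule $V$ is chosen before the prior. Some such restriction is necessary, since otherwise one could compute any estimator $\tilde x$ using $K$ and set $V=\tilde x\tilde x^*$. Theorem 2 does not limit other estimators, such as the amplitude loss minimizer of [1, Theorem 1].

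## 3 Uniform Recovery

The constants in Theorem 1 depend on $\theta$, and the signal is fixed in advance. The next result has absolute constants and holds for all signals at once. It uses the matrix of the null vector method [10], and is proved in Appendix D.

**Theorem 3.** *Let $\mathbb F=\mathbb R$, let $K$ have size $(H,k)$, and let $\alpha\in(0,1/10]$ satisfy $\alpha m\ge C(H+k\log(1/\alpha))$. Given data (1), let $S$ index the $\lceil\alpha m\rceil$ smallest $y_i$, and put $V=-\sum_{i\in S}a_ia_i^*$. With probability at least $1-Ce^{-c\alpha m}$, simultaneously for all $x$ with $\bar x\in K$ and all $\eta$ with $\|\eta\|_\infty\le\alpha\|x\|_2$, every solution of (2) satisfies*

$$\angle(\hat x,\bar x)\le C\alpha.$$

For a generative prior and noiseless data, this gives the uniform error $O\big(\frac km\log\frac{Lrm}k\big)$. Up to the argument of the logarithm, it is the square of the bound in [3].

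## 4 Sparse Phase Retrieval

The set $\Sigma_s^n$ of $s$-sparse unit vectors has size $(\log\binom ns,\beta s)$. Theorem 1 therefore gives error below $\theta$ from

$$(1+\epsilon)\frac{s\log(n/s)}{I(\theta)}+O(s)$$

measurements. The priors in Theorem 2 are not sparse, so a lower bound for $\Sigma_s^n$ needs a separate argument. Call $\bar x$ *flat* if it has $s$ nonzero entries, all of modulus $s^{-1/2}$.

**Theorem 4.** *Fix a channel and take $K=\Sigma_s^n$. Suppose that $n/s\to\infty$, that $s\log(n/s)/m\to R\in(0,\infty)$, and that $\bar x$ is flat.*

*(a) If $R<I_*$, there is a fixed bounded $T$ for which $|\hat x^*\bar x|\to1$ in probability, uniformly over the solutions of (2)–(3).*

*(b) If $R>I_*$, then for every fixed bounded $T$ with $\mathbb P(T(y)\ne0)>0$, we have $|\hat x^*\bar x|\to0$ in probability, uniformly over the solutions.*

The proof is in Appendix E. When $R<I_*$, Theorem 1 and Lemma 1 also give a correlation bounded away from zero for each $s$-sparse signal, flat or not. Hence $s\log(n/s)/I_*$ is the exact worst-case weak recovery threshold of (2)–(3). Without noise, $1/I_*\approx1.574$ over $\mathbb R$ and $1/I_*\approx1.732$ over $\mathbb C$.

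## 5 Conclusion and Future Work

We have found the leading term of the sample complexity of spectral initialization with generative priors, a preprocessing that attains it, and the weak recovery threshold for sparse priors. The exact constant for uniform recovery remains open, as does the exact error for sparse signals with unequal entries. It would also be useful to test (9) within practical solvers for (2).

# Supplementary Material

## A General Auxiliary Results

We use two standard inequalities [17].

- **Bernstein:** A sum of $m$ independent variables with uniformly bounded sub-exponential norms deviates from its mean by more than $\delta m$ with probability at most $2e^{-c\delta^2m}$, for $\delta\le1$.
- **Gaussian concentration:** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

Throughout, $\kappa=\cot\theta$ and

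$$q(h,g)=|h|^2+2\kappa\operatorname{Re}(g^*h)-|g|^2=\frac{|g\cos\theta+h\sin\theta|^2-|g|^2}{\sin^2\theta}. \tag{12}$$

For standard normal $h$ and $t<1$, completing the square gives

$$\log\mathbb E_h\,e^{\beta tq(h,g)/2}=-\ell_\theta(t,|g|^2). \tag{13}$$

Since $\ell_\theta$ is affine in its second argument,

$$\mathbb E[\ell_\theta(t(y),|g|^2)\mid y]=\ell_\theta(t(y),v(y)).$$

Also $\ell_\theta(t,v)\le\operatorname{kl}(v)$, with equality when $\theta=\pi/2$ and $t=1-1/v$.

The following is the chaining argument of [2].

**Lemma 2.** *Let $K$ be a set of unit vectors with $\log N(K,2^{-j}\delta)\le(j+1)m$ for all $j\ge0$, and let $K_0$ be a smallest $\delta$-net. With probability at least $1-Ce^{-m}$, each $w\in K$ has a $w_0\in K_0$ with*

$$\|w-w_0\|_2\le2\delta,\qquad\|A(w-w_0)\|_2\le C\delta\sqrt m,\qquad\|Aw_0\|_2\le C\sqrt m,$$

*where $C$ is absolute.*

*Proof.* Let $K_j$ be a smallest $2^{-j}\delta$-net, and link each point of $K_j$ to a nearest point of $K_{j-1}$. For fixed $u$,

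$$\mathbb P\big(\|Au\|_2>(\sqrt m+t)\|u\|_2\big)\le e^{-t^2/2}.$$

Apply this with $t^2=4m$ to the points of $K_0$, and with $t^2=6jm$ to the links at level $j\ge1$. The total failure probability is at most $Ce^{-m}$. Choose $J$ with $2^{-J}\|A\|\le\sqrt m$, approximate $w$ in $K_J$, and follow the links to $K_0$. The claim follows because $\sum_j2^{1-j}(1+\sqrt{6j})<\infty$. ∎

## B Proof of Theorem 1 (Upper Bound)

### B.1 A Useful Lemma

We first treat an arbitrary preprocessing. The union bound is taken after conditioning on $(g_i,y_i)_{i\le m}$, which is what produces the exact exponent.

**Lemma 3.** *Let $T$ take values in $[-B,b]$, where $B\ge0$ and $0\le b<1$. Put $I_T=\mathbb E\,\ell_\theta(T(y),v(y))$, and let $\epsilon>0$. There are $C,c>0$, independent of $m,n,K$, with the following property. Suppose that $K$ has size $(H,k)$ and*

$$H+Ck\le m(I_T-\epsilon).$$

*Then, with probability at least $1-Ce^{-cm}$,*

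$$\sum_it_i\big(|a_i^*w|^2-|g_i|^2\big)\le-2cm$$

*for all $w\in K$ with $\angle(w,\bar x)\ge\theta$ and all $t\in[-B,b]^m$ with $\sum_i|t_i-T(y_i)|\le cm$.*

*Proof.* **Reduction to one angle.** Let $\Pi$ project onto $\bar x^\perp$, and set

$$\Xi=\{\omega\Pi w/\|\Pi w\|_2:\ w\in K,\ \angle(w,\bar x)\ge\theta,\ |\omega|=1\}.$$

The map $w\mapsto\Pi w/\|\Pi w\|_2$ is $(1/\sin\theta)$-Lipschitz on the relevant set. Covering the phases as well gives

$$\log N(\Xi,\delta)\le H+2k\log(C_\theta/\delta),\qquad 0<\delta\le1. \tag{14}$$

Up to a phase, a vector $w\in K$ at angle $\phi\ge\theta$ equals $\bar x\cos\phi+\xi\sin\phi$ with $\xi\in\Xi$. Write $h=A\xi$ and $F_t(h)=\sum_it_iq(h_i,g_i)$. Since $0\le\cot\phi\le\kappa$,

$$\sum_it_i(|a_i^*w|^2-|g_i|^2)=\sin^2\phi\sum_it_i\big(|h_i|^2+2\cot\phi\operatorname{Re}(g_i^*h_i)-|g_i|^2\big)\le\sin^2\phi\,\max_\pm F_t(\pm h).$$

As $\Xi=-\Xi$, it suffices to prove $F_t(A\xi)\le-c'm$ for all $\xi\in\Xi$ and all admissible $t$.

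**Handling all weights at once.** For $\Lambda\ge0$, define

$$\varphi_\Lambda(h,g,y)=\max_{t\in[-B,b]}\big\{tq(h,g)-\Lambda|t-T(y)|\big\},\qquad\psi_\Lambda(g,y)=\log\mathbb E_h\,e^{\beta\varphi_\Lambda/2}.$$

Every admissible weight vector satisfies

$$F_t(h)\le\sum_i\varphi_\Lambda(h_i,g_i,y_i)+\Lambda cm. \tag{15}$$

Since $q=|h+\kappa g|^2-(1+\kappa^2)|g|^2$, we have

$$T(y)q\le\varphi_\Lambda\le b|h+\kappa g|^2+B(1+\kappa^2)|g|^2.$$

Because $b<1$, this gives $|\psi_\Lambda|\le C(1+|g|^2)$. Moreover, $\varphi_\Lambda\downarrow T(y)q$ as $\Lambda\to\infty$. By (13) and dominated convergence, $\mathbb E\psi_\Lambda\to-I_T$.

Fix $\Lambda$ with $\mathbb E\psi_\Lambda\le-I_T+\epsilon/4$. By Bernstein's inequality, with probability at least $1-2e^{-cm}$,

$$\sum_i\psi_\Lambda(g_i,y_i)\le-m(I_T-\epsilon/2). \tag{16}$$

**The union bound.** Let $\Xi_0$ be a smallest $\delta$-net of $\Xi$. Once $\delta$ is fixed, a large enough $C$ in the hypothesis ensures, by (14), that $|\Xi_0|\le e^{m(I_T-\epsilon)}$. It also ensures that Lemma 2 applies to $\Xi$, since $I_T\le I_*<1$.

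Condition on $(g_i,y_i)_{i\le m}$ satisfying (16). For each fixed unit $\xi\perp\bar x$, the vector $h=A\xi$ is still standard Gaussian. Markov's inequality gives

$$\mathbb P\Big(\frac\beta2\sum_i\varphi_\Lambda(h_i,g_i,y_i)\ge-\frac{\epsilon m}4\Big)\le e^{-m(I_T-3\epsilon/4)}.$$

By (15), except with probability $e^{-\epsilon m/4}$,

$$F_t(A\xi_0)\le-\frac{\epsilon m}{2\beta}+\Lambda cm$$

for all $\xi_0\in\Xi_0$ and all admissible $t$.

**Points outside the net.** We have

$$|F_t(h)-F_t(h')|\le(B+1)\|h-h'\|_2\big(\|h\|_2+\|h'\|_2+2\kappa\|A\bar x\|_2\big).$$

By Lemma 2 and the high-probability bound $\|A\bar x\|_2\le2\sqrt m$, passing from $\Xi_0$ to $\Xi$ costs at most $C'\delta m$, where $C'$ does not depend on $\delta$. Choose $\delta$ and $c$ so that $C'\delta+\Lambda c\le\epsilon/(4\beta)$, and then decrease $c$ if necessary. ∎

### B.2 Proof of Theorem 1

The function $t_\theta(v)$ is increasing and vanishes at $v=1$. As $M$ grows, $T_{\theta,M}(y)$ therefore moves monotonically from $0$ to $t_\theta(v(y))$. Since $\ell_\theta(\cdot,v)$ is concave and vanishes at $0$, monotone convergence gives $I_{T_{\theta,M}}\uparrow I(\theta)$.

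Choose $M$ and $\epsilon'>0$ with $I_{T_{\theta,M}}-\epsilon'\ge I(\theta)/(1+\epsilon)$. Lemma 3, applied with $\epsilon'$, proves (a).

For (b), rescale so that $\|x\|_2=1$, and suppose that $\|\eta\|_1\le c_0m$ for a small constant $c_0$. By concentration of $\sum_i|g_i|$, with probability at least $1-2e^{-cm}$ we have $|\lambda-1|\le Cc_0$ and

$$\sum_i\big|y_i/\lambda-|g_i|\big|\le Cc_0m,$$

for all such $\eta$. The noiseless function $T_{\theta,M}$ is Lipschitz on $\mathbb R$. For small $c_0$, the weights $t_i=T_{\theta,M}(y_i/\lambda)$ are thus admissible in Lemma 3 for the noiseless channel. This proves the angular bound. Finally,

$$\min_{|\omega|=1}\|\lambda\hat x-\omega x\|_2\le2\sin(\theta/2)+Cc_0<\theta$$

when $c_0$ is small enough. ∎

## C Proof of Theorem 2 (Lower Bound)

### C.1 Useful Lemmas

**Lemma 4.** *Let $B$ be an $m\times d$ standard Gaussian matrix, and let $\xi$ be an independent uniform unit vector in $\mathbb F^d$.*

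*(i) For all $\rho,\delta>0$ there is $C$ such that the following holds when $d\ge Cm$. On an event determined by $BB^*$, of probability at least $1-2e^{-m}$, the density of $B\xi$ given $B$ is at least $e^{-\delta m}$ times the standard Gaussian density throughout the ball of radius $\rho\sqrt m$.*

*(ii) The law of $(B,B\xi)$ is within $Cm/\sqrt d$ in total variation of the law of $B$ paired with an independent standard Gaussian vector. Here $C$ is absolute.*

*Proof.* Put $\Sigma=BB^*/d$. Given $B$, the vector $B\xi$ has the law of $\Sigma^{1/2}p$, where $p$ consists of the first $m$ coordinates of $\sqrt d\,\xi$. The density of $p$ is

$$Z(1-\|p\|_2^2/d)_+^{\nu},\qquad\nu=\beta(d-m)/2-1.$$

The inequality $1-a\le e^{-a}$ gives $Z\ge(\nu/(\pi d))^{\beta m/2}$.

With probability at least $1-2e^{-m}$, we have $\|\Sigma-\mathrm{Id}\|\le C\sqrt{m/d}$ [17]. Using $\log(1-a)\ge-a/(1-a)$, the logarithm of the ratio of the two densities on the ball is then at least $-C_\rho m\sqrt{m/d}$, for large $d/m$. This proves (i).

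By [18], the first $m$ coordinates of a uniform point on the real sphere of radius $\sqrt d$ in $\mathbb R^d$ are within $2(m+3)/(d-m-3)$ of standard Gaussian in total variation, for $m\le d-4$. Doubling the dimensions covers $\mathbb C$. By Pinsker's inequality, the centered Gaussian laws with covariances $\Sigma$ and $\mathrm{Id}$ are within $C\|\Sigma-\mathrm{Id}\|_F$. Since $\mathbb E\|\Sigma-\mathrm{Id}\|_F^2\le2m^2/d$, (ii) follows. ∎

For a nonzero real random variable $D$ of mean zero,

$$\mathbb P(D>0)\ge\frac{\|D\|_{L^2}^4}{4\|D\|_{L^4}^4}. \tag{17}$$

Indeed, Hölder's inequality gives

$$\|D\|_{L^2}^3/\|D\|_{L^4}^2\le\mathbb E|D|=2\,\mathbb ED_+\le2\|D\|_{L^2}\,\mathbb P(D>0)^{1/2}.$$

Call a random vector $W$ *$B$-regular* if $\|p(W)\|_{L^4}\le B\|p(W)\|_{L^2}<\infty$ for all real polynomials $p$ of degree at most two in its real coordinates. The next lemma is a Bonami-type inequality; compare [19].

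**Lemma 5.** *Let $W_1,\dots,W_m$ be independent and $B$-regular. If $D$ is a mean-zero real polynomial of degree at most two in their coordinates, then $\mathbb P(D\ge0)\ge cB^{-8}$.*

*Proof.* For martingale differences, the inequalities of Burkholder and Minkowski give

$$\Big\|\sum_j\Delta_j\Big\|_{L^4}^2\le C\sum_j\|\Delta_j\|_{L^4}^2.$$

In particular, each affine function $f$ of the $W_i$ satisfies $\|f\|_{L^4}^2\le CB^2\|f\|_{L^2}^2$.

The martingale differences of $D$ have the form $\Delta_j=\sum_lf_{jl}\,p_{jl}(W_j)$. Here the $p_{jl}$ are orthonormal polynomials of degree at most two, and the $f_{jl}$ are affine in $W_1,\dots,W_{j-1}$. Conditioning on these earlier vectors gives

$$\|\Delta_j\|_{L^4}^2\le B^2\Big\|\sum_lf_{jl}^2\Big\|_{L^2}\le B^2\sum_l\|f_{jl}\|_{L^4}^2\le CB^4\|\Delta_j\|_{L^2}^2.$$

Summing yields $\|D\|_{L^4}\le CB^2\|D\|_{L^2}$. Now apply (17). ∎

### C.2 Proof of Theorem 2

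We use random coding and a change of measure, as in rate-distortion theory. Write $I$ for $I(\theta)$ in parts (a) and (b), and for $C_T\theta^2$ in part (c). Terms $o(1)$ vanish as $m\to\infty$.

**The prior.** Let $z_0,\dots,z_N$ be a maximal $(4/L)$-separated subset of the latent ball. By a volume comparison and (11),

$$N+1\ge(Lr/4)^k\ge e^{(1+\epsilon)mI}.$$

For any unit vectors $w_0,\dots,w_N$, the map

$$G(z)=\sum_{j=0}^N(2-L\|z-z_j\|_2)_+\,w_j$$

is $L$-Lipschitz, because its summands are $L$-Lipschitz and are nonzero on disjoint open balls. With $R_{\min}=1$, its prior is $K=\{w_0,\dots,w_N\}$.

Choose $w_0=\bar x$ uniformly on the sphere. For $j\ge1$, put $w_j=\bar x\cos\theta+\xi_j\sin\theta$, where the $\xi_j$ are independent uniform unit vectors in $\bar x^\perp$. It suffices to bound the failure probability averaged over this choice.

For one such competitor $w=\bar x\cos\theta+\xi\sin\theta$, let

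$$\mathcal F=\{w^*Vw\ge\bar x^*V\bar x\}.$$

Problem (2) fails if $\mathcal F$ occurs for any of the $N$ competitors.

**The change of measure.** Given a function $t(y)<1$, draw the $h_i$ independently given $(\bar x,A,y)$, with density

$$\exp\big(\tfrac\beta2t(y_i)q(h_i,g_i)+\ell_\theta(t(y_i),|g_i|^2)\big) \tag{18}$$

relative to the standard normal law. Equivalently, for independent standard normal $\zeta_i$,

$$h_i=\frac{\kappa t(y_i)}{1-t(y_i)}\,g_i+\frac{\zeta_i}{\sqrt{1-t(y_i)}}.$$

Denote this law by $\tilde{\mathbb P}$. With $t=t(y)$ and $v=v(y)$,

$$\tilde{\mathbb E}[q\mid y]=\frac1{1-t}+\kappa^2v\Big(\frac1{(1-t)^2}-1\Big)-v=-\frac2\beta\,\partial_t\ell_\theta(t,v). \tag{19}$$

The mean of the logarithm of (18) is the average relative entropy

$$\mathcal C(t)=\mathbb E\Big[\operatorname{kl}\Big(\frac1{1-t}\Big)+\frac{\beta\kappa^2vt^2}{2(1-t)^2}\Big]. \tag{20}$$

For $t=t_\theta(v)$, the quantity (19) vanishes. Then (18) gives $\mathcal C(t)=I(\theta)$. Also, (12) gives $\tilde{\mathbb E}|g\cos\theta+h\sin\theta|^2=1$, so $\tilde{\mathbb E}|h|^2<\infty$.

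Suppose now that $t$ is any function with

$$\mathcal C(t)\le(1+\epsilon/4)I,\qquad\tilde{\mathbb E}|h|^2<\rho^2<\infty. \tag{21}$$

Write $g=A\bar x$ and $h$ for the full vectors. Let $\mathcal G$ be the event on which:

- the product of the densities (18) is at most $e^{(1+\epsilon/2)mI}$;
- $\|h\|_2\le\rho\sqrt m$;
- the event in Lemma 4(i) holds for $B=A|_{\bar x^\perp}$ and $\delta=\epsilon I/4$.

The law of large numbers and Lemma 4 give $\tilde{\mathbb P}(\mathcal G)=1-o(1)$. Since $BB^*=AA^*-gg^*$, the event $\mathcal G$ is determined by $(A,g,y,h)$.

On $\mathcal G$, complete $\tilde{\mathbb P}$ by drawing $\xi$ from its original conditional law given $(\bar x,A,y)$ and $A\xi=h$. Then

$$p:=\mathbb P(\mathcal F\mid\bar x,A,y)\ge e^{-(1+3\epsilon/4)mI}\,\tilde p,\qquad\tilde p:=\tilde{\mathbb P}(\mathcal F\cap\mathcal G\mid\bar x,A,y).$$

Put $a=Ne^{-(1+3\epsilon/4)mI}$, which tends to infinity. We have $1-(1-p)^N\ge1-e^{-a\tilde p}\ge(1-e^{-a})\tilde p$. Therefore

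$$\mathbb P(\text{failure})\ge(1-o(1))\,\tilde{\mathbb P}(\mathcal F\cap\mathcal G). \tag{22}$$

**Parts (a) and (c).** If $T(y)=0$ almost surely, every point of $K$ is a solution, so assume otherwise. By (12), $\mathcal F$ is the event $\sum_iT(y_i)q(h_i,g_i)\ge0$. By (22) and the law of large numbers, it suffices to find $t$ satisfying (21) and $\tilde{\mathbb E}[Tq]>0$.

For (a), choose $M$ so that $E=\{T\ne0,\ 1/M\le v\le M\}$ has positive probability, and put

$$t=t_\theta(v)+\delta\,\mathbf 1_E\operatorname{sign}T.$$

The expression (19) is strictly increasing in $t$, so $\tilde{\mathbb E}[Tq]>0$. Condition (21) holds for small $\delta>0$.

For (c), choose $\mu>0$ with $2\mu\,\mathbb E[vT^2]>\mathbb E[(v-1)T]$, and put $t=\mu\kappa^{-2}T$. As $\theta\to0$, (19) and (20) give

$$\tilde{\mathbb E}[Tq]\to\mathbb E[(1-v)T]+2\mu\,\mathbb E[vT^2]>0,\qquad\mathcal C(t)=O(\theta^2).$$

This proves (c).

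**Part (b): regularizing the channel.** For almost every $y_i$, the conditional law of $(g_i,\zeta_i)$ has finite eighth moments. It is therefore $B(y_i)$-regular for some finite $B(y_i)$, by equivalence of norms on a finite-dimensional space.

Fix a large $B$, and reveal $|g_i|$ along with $y_i$ whenever $B(y_i)>B$. On these coordinates, the conditional law is a rescaling of a uniform phase paired with an independent Gaussian. That law is regular with an absolute constant. Hence almost all conditional laws of the new channel are $B$-regular.

The exponent $I(\theta)$ increases by at most

$$\mathbb E\big[\operatorname{kl}(|g_1|^2)\mathbf 1_{\{B(y_1)>B\}}\big],$$

which is below $\epsilon I/4$ for large $B$. The matrix $V$ is still a function of the observations. We work with the new channel and take $t=t_\theta(v)$, so that (21) holds and (19) vanishes.

**Part (b): splitting the quadratic form.** Subtracting a multiple of the identity from $V$ does not change (2). We may thus assume that the compression $V_0$ of $V$ to $\ker A$ has trace zero.

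Let $A^+$ be the pseudoinverse, and put $z=g\cos\theta+h\sin\theta$. On $\mathcal G$, write

$$\bar x=A^+g+x',\qquad w=A^+z+w',\qquad x',w'\in\ker A.$$

Then $w^*Vw-\bar x^*V\bar x=D+D_1+D_2$, where $D_1$ is real-linear in $(x',w')$ and

$$D=z^*Qz-g^*Qg,\qquad Q=(A^+)^*VA^+,\qquad D_2=w'^*V_0w'-x'^*V_0x'.$$

**Part (b): the term $D$.** By Lemma 4(ii), we may treat $g$ as independent of $A$, at a cost of $Cm/\sqrt n$ in probability. Given $(A,y)$, the matrix $Q$ is then fixed, and the vectors $(g_i,\zeta_i)$ are independent and $B$-regular. They have mean zero because the channel depends only on $|g_i|$.

By (12) and (19), $|z_i|^2-|g_i|^2$ also has conditional mean zero. Thus $D$ is a mean-zero quadratic polynomial. Lemma 5 gives

$$\tilde{\mathbb P}(D\ge0)\ge cB^{-8}-Cm/\sqrt n. \tag{23}$$

**Part (b): the terms $D_1$ and $D_2$.** On $\mathcal G$, the density of $\tilde{\mathbb P}$ relative to the original law depends only on $(A,g,y,h)$. Given these variables, the law of $(x',w')$ is therefore invariant under linear isometries of $\ker A$. We may regard it as a fixed pair moved by a Haar-distributed isometry.

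The matrix $w'w'^*-x'x'^*$ has at most one positive and one negative eigenvalue. Hence

$$D_2=b_1X_1-b_2X_2,\qquad X_j=u_j^*V_0u_j,$$

where $b_1,b_2\ge0$ are fixed and $(u_j)$ is a Haar orthonormal basis of $\ker A$. The $X_j$ are exchangeable and sum to zero. It follows that $\mathbb EX_1=0$ and $\mathbb EX_1X_2\le0$, so

$$\mathbb ED_2^2\ge(b_1^2+b_2^2)\,\mathbb EX_1^2.$$

Gaussian hypercontractivity gives $\|p\|_{L^4}\le3\|p\|_{L^2}$ for quadratic polynomials in Gaussian variables. For standard Gaussian $Z\in\ker A$, the variable $Z^*V_0Z$ has the law of $\|Z\|_2^2X_1$ with independent factors. Therefore $\|X_1\|_{L^4}\le3\|X_1\|_{L^2}$, and so

$$\|D_2\|_{L^4}\le3\sqrt2\,\|D_2\|_{L^2}.$$

By (17), $D_2\ge0$ with conditional probability at least $1/1296$. Negating $(x',w')$ preserves $D_2$ and negates $D_1$, so both are nonnegative with conditional probability at least $1/2592$.

Combining this with (23) gives

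$$\tilde{\mathbb P}(\mathcal F\cap\mathcal G)\ge\frac{cB^{-8}-Cm/\sqrt n-o(1)}{2592}.$$

For large $m$ and $n/m^2$, (22) proves (b). ∎

## D Proof of Theorem 3 (Uniform Recovery)

Take $\delta=c\alpha^2$ with $c$ small, and let $K_0$ be a smallest $\delta$-net of $K$. The hypothesis ensures that $\log|K_0|\le\alpha m/100$ and that Lemma 2 applies. With probability at least $1-Ce^{-c\alpha m}$, the following three statements hold.

1. **Approximation.** Each $w\in K$ has a $w_0\in K_0$ within distance $2\delta$ such that $|a_i^*(w-w_0)|\le\alpha$ for all but $\alpha m/8$ indices. This follows from Lemma 2, since $C^2\delta^2m/\alpha^2\le\alpha m/8$.

2. **Many small measurements.** Each $w_0\in K_0$ has $|a_i^*w_0|\le5\alpha$ for at least $2\alpha m$ indices. Each index has probability at least $3\alpha$, so Chernoff's bound gives failure probability at most $e^{-\alpha m/6}$ per point.

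3. **Few common small measurements.** For each $w_0,w_1\in K_0$ with $\sin\angle(w_0,w_1)\ge800\alpha$, fewer than $\alpha m/2$ indices have both $|a_i^*w_0|\le17\alpha$ and $|a_i^*w_1|\le17\alpha$. The joint density is at most $1/(2\pi\sin\angle(w_0,w_1))$, so each index has probability at most $\alpha/4$. Chernoff's bound gives failure probability at most $e^{-\alpha m/12}$ per pair.

Now take any admissible $x$ and $\eta$, and rescale so that $\|x\|_2=1$. By statements 1 and 2, at least $15\alpha m/8\ge|S|$ indices satisfy $|a_i^*x|\le6\alpha$. Every $i\in S$ consequently has $y_i\le7\alpha$ and $|a_i^*x|\le8\alpha$.

Optimality of $\hat x$ gives $\sum_{i\in S}|a_i^*\hat x|^2\le64\alpha^2|S|$. Hence at least $3|S|/4$ indices in $S$ satisfy $|a_i^*\hat x|\le16\alpha$.

By statement 1, the net approximations of $x$ and $\hat x$ both have measurements of magnitude at most $17\alpha$ on at least $\alpha m/2$ indices. By statement 3, the sine of their angle is below $800\alpha$. Thus $\angle(\hat x,x)\le C\alpha$. ∎

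## E Proof of Theorem 4 (Sparse Priors)

Let $S$ be the support of $\bar x$, and let $H=s\log(n/s)$. Note that $s=o(m)$. For an index set $U$ of size $s$, put $f(U)=|U\cap S|/s$. Since $\binom nj\le(n/s)^je^s$ for $j\le s$,

$$\#\{U:f(U)\ge f\}\le e^{(1-f)H+2s}. \tag{24}$$

Flatness and Cauchy–Schwarz give $|w^*\bar x|^2\le f(U)$ for every unit $w$ supported in $U$.

### E.1 Useful Lemmas

**Lemma 6.** *Let $\tau(y)$ be bounded with $\sup\tau<1$, and let $\epsilon>0$. With probability tending to one, every $U$ and every unit $w$ supported in $U$ satisfy*

$$\frac\beta{2m}\sum_i\tau(y_i)|a_i^*w|^2\le-\frac\beta2\mathbb E\log(1-\tau)+f(U)I_*+(1-f(U))R+\epsilon.$$

*Proof.* With probability tending to one, all $m\times s$ submatrices of $A$ have norm $O(\sqrt m)$, by Gaussian concentration and a union bound. It therefore suffices to treat a $\delta$-net on each support, for a small constant $\delta$.

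Fix one net of the unit sphere of $\mathbb F^s$, and transfer it to each $U$ by listing the elements of $U\cap S$ first, in increasing order. The pair $(U\cap S,w_S)$ then takes at most $2^s(3/\delta)^{\beta s}=e^{o(m)}$ values.

For a net point $w$, put $b=\|w_S\|_2$ and write

$$a_i^*w=bg_i'+\sqrt{1-b^2}\,h_i.$$

Here $g_i'=a_i^*w_S/b$, and the $h_i$ are standard normal and independent of $y$ and of the columns in $S$. Let

$$\Lambda_i(z)=(1-\tau(y_i))^{\beta/2}e^{\beta\tau(y_i)|z|^2/2}.$$

A Gaussian integral gives

$$\psi_i:=\log\mathbb E_{h_i}\Lambda_i(a_i^*w)=\ell_{\pi/2}(1-\sigma_i^{-2},|g_i'|^2),\qquad\sigma_i^2=1-b^2+\frac{b^2}{1-\tau(y_i)}.$$

If $b=0$, then $\psi_i=0$. Otherwise $\mathbb E[|g_i'|^2\mid y_i]=1+\varrho(v(y_i)-1)$, where $\varrho=|w_S^*\bar x|^2/b^2\le f(U)$. By convexity of $\operatorname{kl}$,

$$\mathbb E\psi_i\le\mathbb E\operatorname{kl}(1+\varrho(v-1))\le f(U)I_*.$$

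Also $|\psi_i|\le C(1+|g_i'|^2)$. Bernstein's inequality and a union bound over the $e^{o(m)}$ pairs show that, with probability tending to one,

$$\sum_i\psi_i\le m\big(f(U)I_*+\epsilon/4\big)$$

for all net points.

Condition on $y$ and the columns in $S$. Markov's inequality, (24) and a union bound give, with probability tending to one,

$$\sum_i\log\Lambda_i(a_i^*w)\le\sum_i\psi_i+(1-f(U))H+\epsilon m/4$$

for all net points. The law of large numbers for $\sum_i\log(1-\tau(y_i))$ completes the proof. ∎

Let $\mathcal U$ be the set of positive measurable functions $u(y)$ that are bounded and bounded away from zero. The next proof combines a second moment argument for sparse regression codes, as in [20], with the concentration step of [21].

**Lemma 7.** *Let $T$ be bounded, and let $u\in\mathcal U$ satisfy $\mathbb E\operatorname{kl}(u)<R$. For each $\epsilon>0$, with probability tending to one,*

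$$\max_{w\in\Sigma_s^n}w^*Vw\ge\mathbb E[Tu]-\epsilon.$$

*Proof.* Select $s$ disjoint groups of $N=\lfloor n/s\rfloor-1$ columns of $A$ outside $S$. These columns are independent of $y$. For $\pi\in\{1,\dots,N\}^s$, let $Z_\pi$ be $s^{-1/2}$ times the sum of the columns chosen by $\pi$. Then $Z_\pi=Aw$ for some $w\in\Sigma_s^n$.

Condition on $y$, and write $u_i=u(y_i)$ and $T_i=T(y_i)$. With probability tending to one, $\sum_i\operatorname{kl}(u_i)\le s\log N$. Let $\Lambda$ be the density, relative to the standard Gaussian law, of independent centered normals with variances $u_i$.

For a set $J$ of groups, let $\Lambda_{\pi,J}$ be the conditional expectation of $\Lambda(Z_\pi)$ given the chosen columns in $J$. It is the corresponding density for the variances $1+\frac{|J|}s(u_i-1)$, evaluated at the normalized sum of those columns. Under the measure with density $\Lambda(Z_\pi)$, its logarithm has mean

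$$\sum_i\operatorname{kl}\Big(1+\frac{|J|}s(u_i-1)\Big)\le|J|\log N.$$

Fix $\delta>0$ and set

$$\mathcal Z=\Big\{z:\ \sum_iT_i|z_i|^2\ge\sum_iT_iu_i-\delta m,\quad\|z\|_2^2\le2m\sup u\Big\}.$$

Let $E_\pi$ be the event that $Z_\pi\in\mathcal Z$ and $\Lambda_{\pi,J}\le N^{|J|}e^{\delta m}$ for every $J$. Define

$$X=N^{-s}\sum_\pi\Lambda(Z_\pi)\mathbf 1_{E_\pi}.$$

Bernstein's inequality under the tilted measure, together with $2^s=e^{o(m)}$, gives $\mathbb EX\ge1/2$ for large $m$.

If $\pi$ and $\pi'$ agree exactly on $J$, then

$$\mathbb E\big[\Lambda(Z_\pi)\mathbf 1_{E_\pi}\Lambda(Z_{\pi'})\big]=\mathbb E\big[\Lambda(Z_\pi)\mathbf 1_{E_\pi}\Lambda_{\pi,J}\big]\le N^{|J|}e^{\delta m}.$$

There are at most $N^{2s-|J|}$ such pairs. Hence $\mathbb EX^2\le2^se^{\delta m}$, and $\mathbb P(X>0)\ge e^{-2\delta m}$ for large $m$.

The function $\min_\pi\operatorname{dist}(Z_\pi,\mathcal Z)$ is $1$-Lipschitz in the selected columns and vanishes when $X>0$. By Gaussian concentration, its mean is at most $2\sqrt{\delta m}$. It is therefore at most $3\sqrt{\delta m}$ with probability tending to one. On that event,

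$$\max_{w\in\Sigma_s^n}w^*Vw\ge\frac1m\sum_iT_iu_i-C\sqrt\delta.$$

Choose $\delta$ small and apply the law of large numbers. ∎

### E.2 Proof of Theorem 4

**Part (a).** Quantize $v(y)$ along refining finite partitions that generate the Borel sets. The conditional means of $|g|^2$ given the quantized values converge almost surely to $v(y)$. By Fatou's lemma, one of these finite-valued channels still has $I_*>R$.

Work with that channel and take $T=1-1/v$. This function is bounded, with $\sup T<1$. We have

$$\bar x^*V\bar x\to\mathbb E[Tv]=0\ \text{ in probability},\qquad-\frac\beta2\mathbb E\log(1-T)=-I_*.$$

Lemma 6 gives, for unit $w$ supported in $U$,

$$\frac\beta2w^*Vw\le-(1-f(U))(I_*-R)+\epsilon.$$

Let $K_\zeta$ consist of the unit vectors supported in some $U$ with $f(U)\ge1-\zeta$. For each $\zeta>0$, all solutions lie in $K_\zeta$ with probability tending to one. By (24), $K_\zeta$ has size $(\zeta H+2s,\beta s)$.

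Fix any $\theta\in(0,\pi/2]$. In the notation of Lemma 3,

$$\frac{d}{d\mu}I_{\mu T}\Big|_{\mu=0}=\frac\beta2\mathbb E\frac{(v-1)^2}v>0.$$

Thus $I_{\mu T}>0$ for some $\mu\in(0,1)$, and replacing $T$ by $\mu T$ does not change the solutions. Choose $\zeta$ with $\zeta R<I_{\mu T}/2$. Lemma 3, applied to $K_\zeta$, shows that all solutions have angle below $\theta$ with probability tending to one.

**Part (b).** For $\rho\ge0$, define

$$\Phi(\rho)=\sup\{\mathbb E[Tu]:\ u\in\mathcal U,\ \mathbb E\operatorname{kl}(u)\le\rho\}.$$

This function is concave and nondecreasing. It is finite because $u\le C(1+\operatorname{kl}(u))$.

Fix $f_0\in(0,1)$, put $R_1=R-f_0(R-I_*)$, and choose $R_2\in(R_1,R)$. A supergradient $\mu\ge0$ of $\Phi$ at $R_2$ satisfies

$$\mathbb E[Tu-\mu\operatorname{kl}(u)]\le\Phi(R_2)-\mu R_2\qquad\text{for all }u\in\mathcal U. \tag{25}$$

Taking $u$ to be a large constant on $\{T>\beta\mu/2\}$ and $1$ elsewhere shows that $T\le\beta\mu/2$ almost surely.

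We claim that $\mu>0$. Otherwise $T\le0$, and (25) with $u\downarrow0$ gives $\Phi(R_2)\ge0$. But some event $E=\{T\le-a\}$, with $a>0$, has positive probability. For feasible $u$, Jensen's inequality gives $\mathbb P(E)\operatorname{kl}(\mathbb E[u\mid E])\le R_2$. This bounds $\mathbb E[u\mid E]$ away from zero and forces $\Phi(R_2)<0$, a contradiction.

Choose $\mu'\in(\mu,\mu R_2/R_1)$ and put $\tau=2T/(\beta\mu')$, so that $\tau\le\mu/\mu'<1$ almost surely. For $u=1/(1-\tau)$, (25) gives

$$-\frac{\mu'\beta}2\mathbb E\log(1-\tau)=\mathbb E[Tu-\mu'\operatorname{kl}(u)]\le\Phi(R_2)-\mu R_2.$$

By Lemma 6, with probability tending to one, every unit $w$ supported in a set with $f(U)\ge f_0$ satisfies

$$w^*Vw\le\Phi(R_2)-(\mu R_2-\mu'R_1)+\mu'\epsilon.$$

By Lemma 7, the maximum over $\Sigma_s^n$ is at least $\Phi(R_2)-\epsilon$ with probability tending to one. Since $\mu R_2>\mu'R_1$, no such $w$ is a solution when $\epsilon$ is small. Hence every solution has $|\hat x^*\bar x|^2<f_0$, and $f_0$ was arbitrary. ∎

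## F Proof of Lemma 1 (Properties of the Exponent)

Positivity follows from $\ell_\theta(0,v)=0$ and $\partial_t\ell_\theta(0,v)=\frac\beta2(v-1)$. The function $\max_t\ell_\theta(t,v)$ increases to $\operatorname{kl}(v)$ as $\theta\uparrow\pi/2$. Since $\mathbb Ev=1$, monotone convergence gives

$$I(\theta)\uparrow\mathbb E\operatorname{kl}(v)=-\tfrac\beta2\mathbb E\log v.$$

By Jensen's inequality, this is largest for the noiseless channel. There, $-\mathbb E\log|g|^2$ equals $\gamma+\log2$ over $\mathbb R$ and $\gamma$ over $\mathbb C$. This gives the stated values and $I_*<1$.

For the real noiseless channel, substitute $u=1-t$ and $z=\kappa|g|$ to obtain

$$\kappa I(\theta)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-z^2/(2\kappa^2)}j_\kappa(z)\,dz,$$

where

$$j_\kappa(z)=\max_{u>0}\Big[\log u+\frac{z^2}{\kappa^2}(1-u)-\frac{z^2(u-1)^2}u\Big].$$

For $\kappa\ge1$, the bracket is at most $\log u-z^2u+3z^2$, so $0\le j_\kappa(z)\le\log(1/z^2)+3z^2$. For $z^2\ge2$, using $\log u\le u-1$ and treating $u\ge1$ and $u\le1$ separately gives

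$$j_\kappa(z)\le\frac1{2z^2}+\frac{z^2}{4\kappa^4}.$$

The range $z>\kappa$ thus contributes $O(1/\kappa)$, and dominated convergence applies on $z\le\kappa$.

As $\kappa\to\infty$, the pointwise limit of $j_\kappa(z)$ is

$$j(z)=a-\tanh(a/2),\qquad\text{where }2\sinh a=z^{-2}.$$

Computing the area under this decreasing function along the other axis gives

$$\int_0^\infty j(z)\,dz=\int_0^\infty\frac{\cosh a}{1+\cosh a}\,\frac{da}{\sqrt{2\sinh a}}=\frac23\int_0^\infty\frac{da}{\sqrt{2\sinh a}}=\frac13\mathrm B\big(\tfrac14,\tfrac12\big).$$

The middle equality follows by integrating

$$\frac d{da}\,\frac{\sqrt{\sinh a}}{1+\cosh a}=\frac1{\sqrt{\sinh a}}\Big(1-\frac32\cdot\frac{\cosh a}{1+\cosh a}\Big),$$

and the last follows from the substitution $b=e^{-2a}$. Since $\mathrm B(\frac14,\frac12)=\Gamma(1/4)^2/\sqrt{2\pi}$ and $\kappa\theta\to1$, we conclude that $I(\theta)/\theta\to\Gamma(1/4)^2/(6\pi)$. ∎
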